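# Optimal Rates of Convergence to Nash Equilibria for Regret-Minimizing Algorithms in Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blum, Even-Dar, and Ligett (2010) proved that if the infinitesimal agents of a congestion game have small regret $\varepsilon$, then the time-average flow and most daily flows are close to Nash equilibrium. They asked whether their rates can be improved, and whether the slope of the latency functions is the right parameter. We determine both worst-case rates, up to constant factors, for every class of continuous latency functions that contains the constants.

For paths of at most $n$ edges and slopes at most $s$, all but an $\eta$ fraction of the days are within $\varepsilon/\eta+\sqrt{(2-\eta)sn\varepsilon/\eta}$ of equilibrium, and this bound is asymptotically exact. For the time-average flow, the known order $\sqrt\varepsilon$ improves to the optimal $\varepsilon^{2/3}$ for smooth latencies, including polynomials with non-negative coefficients and unbounded degree. We also show that Hedge beats the worst-case daily rate on parallel links, while in multicommodity networks neither Hedge nor the Kalai–Vempala algorithm does.

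## 1 Introduction

A commuter who picks a route each morning can guarantee, by simple algorithms [7, 9], to do nearly as well in the long run as the best fixed route. The theory of selfish routing, on the other hand, usually assumes that traffic is at equilibrium. Blum, Even-Dar, and Ligett [4] connected the two views by showing that low regret, however it is achieved, forces approximate equilibrium.

To state their bounds, call the *gap* of a flow the average amount that an agent could save by switching paths. Suppose there are $m$ edges, paths have at most $n$ edges, latencies have slope at most $s$, and the regret per day is $\varepsilon$. Write $L=sn$. Theorem 4.1 of [4] bounds the gap of the time-average flow by $\varepsilon+2\sqrt{L\varepsilon}$. The main result built on it, Theorem 5.1 of [4], says that all but a $\gamma$ fraction of the days have gap at most $\gamma$ once $\varepsilon$ is of order $\gamma^4/(sm^4+s^2n^2)$.

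That paper leaves three questions open. Are the daily bounds tight? Can another parameter replace the slope? Must the time-average flow of the Kalai–Vempala algorithm take $\gamma^{-4}$ days to reach gap $\gamma$, when $\gamma^{-2}$ days suffice for linear latencies?

**Our Contribution** We improve both theorems and answer all three questions.

For the daily flows, Theorem 5.1 gives the worst-case gap with its exact leading constant. Theorem 5.2 concerns the guarantee highlighted in [4], that on all but a $\gamma$ fraction of the days, all but a $\gamma$ fraction of the agents are within $\gamma$ of their best path. The regret needed for this improves from order $\gamma^8$ to the optimal order $\gamma^3$. Theorem 5.4 drops the slope assumption and gives the optimal rate for arbitrary continuous latencies.

For the time-average flow, Theorem 3.1 gives the following bounds. None depends on the slope, and each is tight up to a constant factor.

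| Latency functions, with values in $[0,1]$ | Gap of the time-average flow |
|---|---|
| convex or concave | $\varepsilon+\sqrt{2n\varepsilon}$ |
| second derivative bounded by $H$ | $2\varepsilon+3(nH)^{1/3}\varepsilon^{2/3}$ |
| polynomials with non-negative coefficients, any degree | $4n^{1/3}\varepsilon^{2/3}$ |
| $a+bx^4$ | $8n^{1/5}\varepsilon^{4/5}$ |

More generally, for every class of latency functions the worst case is attained on parallel paths, up to a factor of $11$ (Theorem 4.1).

These results apply to arbitrary regret-minimizing algorithms. For the Kalai–Vempala algorithm they reduce the time from $\gamma^{-4}$ to $\gamma^{-3}$ when latencies are smooth. Under a slope bound alone, that algorithm does need $\gamma^{-4}$ days (Theorem 6.3). Finally, on parallel links Hedge spends only $\tilde O(1/\gamma)$ times its inverse learning rate on days of gap above $\gamma$, where the general bound has $1/\gamma^2$ (Theorem 6.1). No such improvement holds in multicommodity networks (Theorem 7.1).

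### 1.1 Regret and the potential function

The strongest general approach we know of after [4] uses the potential $\Phi(f)=\sum_e\int_0^{f_e}\ell_e$ of Beckmann et al. [3]. By convexity, the average of $\Phi(f^t)-\min\Phi$ is at most the regret; see Krichene, Drighès, and Bayen [11]. The standard analysis of a Frank–Wolfe step [8] bounds a small gap by $2\sqrt{L(\Phi(f)-\min\Phi)}$. Together these give gap $2\sqrt{L\varepsilon/\eta}$ on all but an $\eta$ fraction of the days, when $\varepsilon/\eta$ is small.

We treat this as the benchmark. It already has the order of magnitude of our Theorem 5.1, so what is new in that theorem is the exact constant. For the time-average flow, the same argument returns $2\sqrt{L\varepsilon}$ however smooth the latencies are, because a flow whose potential is within $\varepsilon$ of the minimum can have gap of order $\sqrt\varepsilon$. Our proofs do not use $\Phi$.

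### 1.2 Related work

Koessler, Scarsini, and Tomala [10] study limits of no-regret play through coarse correlated Wardrop equilibria. Chen and Lu [6] bound the potential along mirror descent, and Vu, Antonakopoulos, and Mertikopoulos [13] design accelerated methods whose potential converges at rate $1/T^2$. These two papers concern particular update rules and do not bound arbitrary low-regret play.

The form of our Theorem 4.1, and its use of a constant link as a test, are modeled on Roughgarden's theorem that the Price of Anarchy is independent of the network topology [12]. Our Theorem 7.1 exploits the inertia of algorithms that never forget past costs. Cai et al. [5] used this mechanism in zero-sum games, and Anagnostides et al. [2] used it in finite potential games, where the potential is not convex.

## 2 Preliminaries

### 2.1 Nonatomic congestion games

We use the model of [4]. There are finitely many edges and finitely many types of agents, of total mass $1$. Each type has a set of allowed *paths*, which are sets of at most $n$ edges. A *flow* $f$ assigns the agents to allowed paths, and $f_e$ is the resulting load on edge $e$. Each edge has a continuous, non-decreasing latency function $\ell_e:[0,1]\to[0,1]$. The latency of a path is the sum over its edges. When all slopes are at most $s$, we put $L=sn$.

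Inner products and Euclidean norms are taken over edges, and $x_+=\max(x,0)$. Since $0\le f_e\le1$ and $\sum_ef_e\le n$, any two flows satisfy
$$\|f\|^2\le n,\qquad \|f-g\|^2\le\sum_e|f_e-g_e|\le2n.\tag{2.1}$$

**Definition 2.1.** An agent's *incentive* is her latency minus that of her cheapest allowed path. The *gap* of $f$ is the average incentive,
$$\operatorname{gap}(f)=\max_{\text{flows }g}\langle\ell(f),f-g\rangle .$$

A flow of gap at most $\gamma$ is called average-$\gamma$-Nash in [4].

### 2.2 Regret

Let $f^1,\dots,f^T$ be the daily flows, and let $\mathbb E$ denote the average over days. Write $\ell^t=\ell(f^t)$, $\bar\ell=\mathbb E\ell^t$, and $\hat f=\mathbb Ef^t$. The upper bounds of Sections 3–5 assume only the following.

**Assumption 2.2.** The *regret* $\mathbb E\langle\ell^t,f^t\rangle-\min_g\langle\bar\ell,g\rangle$ is at most $\varepsilon$, where $\varepsilon>0$.

In those sections we allow the days to have unequal weights, since any weights can be approximated by repeating days. The lower-bound examples there have a single type, and they can be produced by legitimate algorithms. Each agent follows the example periodically while the latencies are as scripted, and otherwise switches to Hedge. Over a long horizon her expected regret is at most $\varepsilon+o(1)$ on every input.

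### 2.3 Decomposing the regret

By continuity, there are loads $y_e$ with $\ell_e(y_e)=\bar\ell_e$. Define
$$d^t=\ell^t-\bar\ell,\qquad q_e^t=d_e^t\,(f_e^t-y_e),\qquad h^t=\langle\bar\ell,f^t\rangle-\min_g\langle\bar\ell,g\rangle .$$
Both $q_e^t$ and $h^t$ are non-negative. The mean $c_e=\mathbb Eq_e^t$ is the covariance of the load and the latency of $e$. Put $q^t=\sum_eq_e^t$, $c=\sum_ec_e$, and $h=\mathbb Eh^t$. Since $\mathbb Ed^t=0$,
$$\mathbb E\langle d^t,f^t\rangle=c,\qquad\text{and the regret equals }h+c.\tag{2.2}$$
If slopes are at most $s$, then $|d_e^t|\le s|f_e^t-y_e|$, so
$$\|d^t\|^2\le sq^t.\tag{2.3}$$
The observation that regret bounds these covariances comes from the proof of Lemma 4.3 in [4].

## 3 Time-average flow: Smooth, convex, and concave latency functions

**Theorem 3.1.** *Under Assumption 2.2, $\operatorname{gap}(\hat f)$ is at most*

- *(a) $2\varepsilon+3(nH\varepsilon^2)^{1/3}$, if every $\ell_e$ has an $H$-Lipschitz derivative;*
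- *(b) $4(n\varepsilon^2)^{1/3}$, if every $\ell_e$ is a polynomial with non-negative coefficients;*
- *(c) $2p\,(n\varepsilon^p)^{1/(p+1)}$, if every $\ell_e$ has the form $a_e+b_ex^p$, for an integer $p\ge2$;*
- *(d) $\varepsilon+\sqrt{2n\varepsilon}$, if each $\ell_e$ is convex or concave;*
- *(e) $\varepsilon+\sqrt{2L\varepsilon}$, if all slopes are at most $s$.*

We first reduce the problem to single edges. For a latency function $\ell$ and a random load $X$ with mean $\mu$, let
$$D(x)=\ell(x)-\ell(\mu),\qquad J(X)=\mathbb ED(X),\qquad c(X)=\mathbb E[D(X)(X-\mu)].$$
For the load of edge $e$ we have $c(X)=c_e$, and we write $J_e=J(X)=\bar\ell_e-\ell_e(\hat f_e)$. If $g$ attains the gap of $\hat f$, then
$$\operatorname{gap}(\hat f)\le h+\sum_eJ_e\,(g_e-\hat f_e).\tag{3.1}$$
An edge with $\mu\in\{0,1\}$ has $J_e=0$ and can be ignored.

Subtracting a multiple of $x-\mu$ from $D$ does not change $J$. The next lemma chooses the multiple so that smoothness controls small fluctuations of the load and monotonicity controls large ones.

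**Lemma 3.2.** *Let $0<\rho\le1/2$. Suppose that for some $\beta_0$ we have $|D(x)-\beta_0(x-\mu)|\le\kappa$ for all $x\in[0,1]$ with $|x-\mu|\le\rho$. Then $|J(X)|\le2\kappa+c(X)/\rho$.*

*Proof.* At least one of the points $\mu\pm\rho$ lies in $[0,1]$. Let $\beta$ be the minimum of $|D|/\rho$ over those that do. Then $|\beta-\beta_0|\le\kappa/\rho$, so $|D(x)-\beta(x-\mu)|\le2\kappa$ when $|x-\mu|\le\rho$.

When $|x-\mu|>\rho$, monotonicity gives $|D(x)|\ge\beta\rho$. The numbers $D(x)$ and $\beta(x-\mu)$ do not have opposite signs, and each has absolute value at most $D(x)(x-\mu)/\rho$. So for all $x$,
$$|D(x)-\beta(x-\mu)|\le2\kappa+D(x)(x-\mu)/\rho .$$
Taking expectations proves the lemma. □

*Proof of Theorem 3.1.* (a) By Taylor's theorem, Lemma 3.2 applies with $\kappa=H\rho^2/2$. Then (3.1), (2.1), and (2.2) give $\operatorname{gap}(\hat f)\le\varepsilon/\rho+2nH\rho^2$. Take $\rho=\min\{1/2,(\varepsilon/nH)^{1/3}\}$.

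In (b) and (c) we may assume $\varepsilon\le n$, since no gap exceeds $n$. In both cases $J_e\ge0$ by convexity.

(b) For every $k\ge2$ and $0\le x<1$,
$$k(k-1)x^{k-2}\le2\sum_{j=0}^{k-2}(j+1)x^j\le\frac2{(1-x)^2}.$$
The coefficients of $\ell_e$ sum to at most $1$, so $\ell_e''(x)\le2/(1-x)^2$. Let $\rho\le1/2$. Within distance $\rho(1-\mu)$ of $\mu$ we have $\ell_e''\le8/(1-\mu)^2$, so Lemma 3.2 with this radius gives
$$J_e\le8\rho^2+\frac{c_e}{\rho(1-\mu)}.$$
Since $g_e-\mu\le\min(g_e,1-\mu)$, edge $e$ contributes at most $8\rho^2g_e+c_e/\rho$ to (3.1). The gap is therefore at most $8n\rho^2+\varepsilon/\rho$. Take $\rho=\frac12(\varepsilon/n)^{1/3}$.

(c) By convexity,
$$x^p-\mu^p-p\mu^{p-1}(x-\mu)\le p\,(x^{p-1}-\mu^{p-1})(x-\mu).$$
If $\max(x,\mu)\le\rho$, the right side is at most $p\rho^p$. Otherwise it is at most $p(x^p-\mu^p)(x-\mu)/\rho$, because $\max(x,\mu)\,|x^{p-1}-\mu^{p-1}|\le|x^p-\mu^p|$. As $0\le b_e\le1$, we get $J_e\le p\rho^p+pc_e/\rho$. For $\rho\le1$ the gap is then at most $p(n\rho^p+\varepsilon/\rho)$. Take $\rho=(\varepsilon/n)^{1/(p+1)}$.

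(d) If $\ell_e$ is convex, then $D(x)\le(x-\mu)/(1-\mu)$ for $x>\mu$. Hence
$$0\le J_e\le\big(\mathbb E\,D(X)_+^2\big)^{1/2}\le\sqrt{c_e/(1-\mu)}.$$
Symmetrically, $0\le-J_e\le\sqrt{c_e/\mu}$ if $\ell_e$ is concave. In both cases $J_e(g_e-\mu)\le\sqrt{c_e|g_e-\mu|}$. Sum over edges, using Cauchy–Schwarz and (2.1).

(e) Here $J_e^2\le\mathbb ED(X)^2\le sc_e$, and we again apply Cauchy–Schwarz and (2.1). □

To see that these orders are optimal, take two disjoint paths of $n$ edges. The first has edge latency $\ell$ and carries load $X$. The second has constant edge latency $\mathbb E\ell(X)$. The regret is $nc(X)$, and for convex $\ell$ the gap of $\hat f$ is $n(1-\mu)J(X)$.

- With $\ell(x)=bx^p$ and $X$ uniform on $\{0,2\delta\}$, we have $c(X)=b2^{p-1}\delta^{p+1}$ and $J(X)=b(2^{p-1}-1)\delta^p$. As $\delta\to0$, this matches (c) for fixed $p$. With $p=2$ it matches (a) and (b); for large $H$, flatten $\ell$ smoothly away from $0$ to keep it below $1$.
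- With $\ell(x)=\min\{1,s(x-\frac12)_+\}$ and $X$ uniform on $\{\frac12\pm\delta\}$ for small $\delta$, the regret is $L\delta^2/2$ and the gap is $L\delta/4$. This matches (e), and with $s=1$ it matches (d).

In networks, the Kalai–Vempala algorithm [9] reaches regret $\varepsilon$ in $O(mn\log n/\varepsilon^2)$ days [4, Section 2.3]. Substituting this gives the following.

**Corollary 3.3.** *If all agents use the Kalai–Vempala algorithm, the time-average flow has gap at most $\gamma$ after $O(mn^2\log n/\gamma^3)$ days for polynomial latencies with non-negative coefficients, and after $O(mn^{3/2}\log n/\gamma^{5/2})$ days for latencies $a_e+b_ex^4$.*

The corresponding bound in [4] is $O(mn^3s^2\log n/\gamma^4)$.

## 4 Time-average flow: General latency functions

Let $\mathcal L$ be any class of latency functions containing the constants in $[0,1]$. Let $G_n(\varepsilon)$ be the supremum of $\operatorname{gap}(\hat f)$ over all games with latencies in $\mathcal L$ and paths of at most $n$ edges, and all sequences of regret at most $\varepsilon$. Let $\Pi(\varepsilon)$ be the same supremum over networks of parallel links with one type of agent.

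**Theorem 4.1.** *For $0<\varepsilon\le n$,*
$$n\,\Pi(\varepsilon/n)\le G_n(\varepsilon)\le11\,n\,\Pi(\varepsilon/n).$$

Put $\xi=\varepsilon/n$ and $\Pi=\Pi(\xi)$. In the next two lemmas, $\ell\in\mathcal L$ is fixed and random loads take finitely many values.

**Lemma 4.2.** *Let $M$ be a positive integer and let $Y\in[0,1/M]$ have mean $\mu$. Then*
$$\max\{(1-M\mu)J(Y),\ -M\mu J(Y)\}\le\Pi\cdot(1+Mc(Y)/\xi).$$

*Proof.* Take $M$ links of latency $\ell$, each carrying $Y$, and one link of constant latency $\mathbb E\ell(Y)$ carrying the rest. By (2.2) the regret is $Mc(Y)$. The gap of the average flow is the left side of the claim.

Now replace $Y$ by $\mu$ with probability $1-\pi$, where $\pi=1/(1+Mc(Y)/\xi)$, and reset the constant accordingly. This multiplies both $J(Y)$ and $c(Y)$ by $\pi$. The new regret is at most $\xi$, so the new gap is at most $\Pi$. □

**Lemma 4.3.** *Every $X\in[0,1]$ with mean $\mu>0$ satisfies $-\mu J(X)\le c(X)+\Pi\cdot(8\mu+c(X)/\xi)$.*

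*Proof.* For $\mu>1/2$, use Lemma 4.2 with $M=1$. Otherwise define $Y$ as follows. Each value $x\le2\mu$ of $X$ keeps half of its probability. Each value $x>2\mu$ contributes probability $\Pr[X=x](x-\mu)/(2\mu)$ to the value $2\mu$. The remaining probability goes to the value $\mu$. It is non-negative because $\mathbb E(X-\mu)_+=\mathbb E(\mu-X)_+\le\mu$.

Then $Y\in[0,2\mu]$ and $\mathbb EY=\mu$. Since $0\le D(2\mu)\le D(x)$ for $x>2\mu$,
$$2c(Y)\le c(X),\qquad 2J(Y)\le J(X)+c(X)/\mu .$$
Lemma 4.2 with $M=\lfloor1/(2\mu)\rfloor\ge1/(4\mu)$ gives $-\mu J(Y)\le\Pi\cdot(4\mu+c(Y)/\xi)$. The claim follows from these three inequalities. □

*Proof of Theorem 4.1.* Replacing each link by $n$ copies in series multiplies both regret and gap by $n$. This proves the lower bound.

For the upper bound, consider an edge in (3.1), and put $\mu=\hat f_e$. If $J_e\ge0$, Lemma 4.2 with $M=1$ gives
$$J_e(g_e-\mu)\le g_e(1-\mu)J_e\le\Pi\cdot(g_e+c_e/\xi).$$
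If $J_e<0$, then $J_e(g_e-\mu)\le-\mu J_e$, and Lemma 4.3 applies. Summing,
$$\operatorname{gap}(\hat f)\le h+c+\Pi\cdot(n+8n+c/\xi)\le\varepsilon+10n\Pi .$$
Finally $\Pi\ge\xi$, as is seen by sending all agents over the slower of two links with constant latencies $0$ and $\xi$. So $\varepsilon\le n\Pi$. □

## 5 Daily flows: Bounds on most timesteps

The argument in [4] passes through the time-average flow and takes a union bound over edges. We instead bound the total gap of any set of days directly.

**Theorem 5.1.** *Suppose slopes are at most $s$ and Assumption 2.2 holds. For every $\eta\in(0,1]$, all but an $\eta$ fraction of the days satisfy*
$$\operatorname{gap}(f^t)\le\frac\varepsilon\eta+\sqrt{\frac{(2-\eta)L\varepsilon}\eta}.\tag{5.1}$$
*Moreover, $\mathbb E\operatorname{gap}(f^t)\le\varepsilon+\sqrt{L\varepsilon}$, and the fraction of days with gap above $\gamma$ is at most $2\varepsilon(L+\gamma)/\gamma^2$.*

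*Proof.* Let $B$ be a set containing an $\eta$ fraction of the days, and let $g^t$ attain the gap of $f^t$. Writing $\ell^t=\bar\ell+d^t$ gives
$$\operatorname{gap}(f^t)\le h^t+\langle d^t,f^t-g^t\rangle.\tag{5.2}$$
Put $v^t=(\mathbf 1_B-\eta)f^t-\mathbf 1_Bg^t$. By (2.2),
$$\mathbb E[\mathbf 1_B\operatorname{gap}(f^t)]\le h+\eta c+\mathbb E\langle d^t,v^t\rangle .$$
Flows are non-negative, so $\|v^t\|^2\le((1-\eta)^2+1)n$ on $B$. Off $B$ we have $\|v^t\|^2\le\eta^2n$. Thus $\mathbb E\|v^t\|^2\le\eta(2-\eta)n$. By (2.3) and Cauchy–Schwarz,
$$\mathbb E[\mathbf 1_B\operatorname{gap}(f^t)]\le\varepsilon+\sqrt{\eta(2-\eta)L\varepsilon}.$$

So the average gap over $B$ is at most the right side of (5.1). That expression decreases in $\eta$, and hence the days violating (5.1) cannot make up a fraction $\eta$ or more. Taking $B$ to be all days bounds the mean gap.

Finally, let $B$ be the set of days with gap above $\gamma$, and suppose it is nonempty. Then either $\gamma\le\varepsilon/\eta$ or $(\gamma-\varepsilon/\eta)^2\le2L\varepsilon/\eta$. Each implies $\eta\gamma^2\le2\varepsilon(L+\gamma)$. □

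Applying Markov's inequality to the gap is a wasteful way to count dissatisfied agents. A direct argument does better.

**Theorem 5.2.** *Under the same hypotheses, the fraction of days on which more than a $\delta$ fraction of the agents have incentive above $\gamma$ is at most*
$$\varepsilon\cdot\max\left\{\frac{8L}{\gamma^2},\ \frac2{\gamma\delta}\right\}.$$
*In particular, if $\varepsilon\le\gamma^3/\max(8L,2)$, then on all but a $\gamma$ fraction of the days, at most a $\gamma$ fraction of the agents have incentive above $\gamma$.*

*Proof.* An agent's incentive on day $t$ exceeds her incentive under the costs $\bar\ell$ by at most $\sqrt{2n}\,\|d^t\|\le\sqrt{2Lq^t}$. The incentives under $\bar\ell$ are non-negative, with average $h^t$. So if $q^t\le\gamma^2/(8L)$ and $h^t\le\gamma\delta/2$, at most a $\delta$ fraction of the agents have incentive above $\gamma$. By Markov's inequality, the other days make up a fraction at most $8Lc/\gamma^2+2h/(\gamma\delta)$. Now use $h+c\le\varepsilon$. □

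**Theorem 5.3.** *Let $K$ be a positive integer, and suppose $\alpha=\sqrt{\varepsilon/(\eta(2-\eta)L)}$ is at most $\min\{1/(K+1),1/(2s)\}$. There are a network with slopes at most $s$ and a sequence of regret at most $\varepsilon$ such that, on an $\eta$ fraction of the days, at least a $1-K\alpha$ fraction of the agents have incentive at least*
$$(1-1/K)\sqrt{(2-\eta)L\varepsilon/\eta}.$$

*Proof.* Take disjoint paths $P_0,\dots,P_K$ of $n$ edges, with base loads $x_0=1-K\alpha$ and $x_j=\alpha$ for $j\ge1$. The edges of $P_j$ have latency $\frac12+s(x-x_j)$, truncated to $[0,1]$.

Let $B_1,\dots,B_K$ be disjoint sets of days of weight $\eta/K$ each, with union $B$. Put load $x_j+u_j$ on $P_j$, where
$$u_0=\alpha(\mathbf 1_B-\eta),\qquad u_j=\alpha(\eta/K-\mathbf 1_{B_j})\quad(j\ge1).$$
The $u_j$ sum to zero and satisfy $|u_j|\le\alpha$, so these are flows and no truncation occurs. Each $u_j$ has mean zero. Hence $h=0$, and the regret is $L\sum_j\mathbb Eu_j^2\le L\alpha^2\eta(2-\eta)=\varepsilon$.

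On $B_j$, the path $P_0$ carries at least $1-K\alpha$. It is slower than $P_j$ by $L\alpha(2-\eta-\eta/K)\ge(1-1/K)L\alpha(2-\eta)$, which is the stated amount. □

The right side of (5.1) equals $(1+\alpha)\sqrt{(2-\eta)L\varepsilon/\eta}$. Choosing $K\approx\alpha^{-1/2}$ shows that it is tight within a factor $1+O(\sqrt\alpha)$. Choosing $K=2$, $\eta=2\gamma$, and $\varepsilon=9\gamma^3/L$ shows that the order $\gamma^3/L$ in Theorem 5.2 is optimal for $s\ge1$ and small $\gamma$.

We now remove the slope assumption. For a class $\mathcal L$ containing the constants, let
$$\Delta(\theta)=\inf\{y-x:\ \ell\in\mathcal L,\ \ell(y)-\ell(x)\ge\theta\},$$
with $\Delta(\theta)=1$ if the set is empty. This is the least change in load that can move a latency by $\theta$.

**Theorem 5.4.** *For games with latencies in $\mathcal L$:*

- *(a) If $\varepsilon\le\frac12\eta\gamma\,\Delta(\gamma/4n)$, then under Assumption 2.2 at most an $\eta$ fraction of the days have gap above $\gamma$.*
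- *(b) If $\eta\le1/2$, $\gamma\le n/5$, and $\varepsilon>5\eta\gamma\,\Delta(5\gamma/n)$, then some sequence of regret at most $\varepsilon$ on two parallel paths has gap above $\gamma$ on at least an $\eta$ fraction of the days.*

*Proof.* (a) Let $\theta=\gamma/4n$. If $|d_e^t|\ge\theta$, then $|f_e^t-y_e|\ge\Delta(\theta)$. So in all cases $|d_e^t|\le\theta+q_e^t/\Delta(\theta)$. By (5.2), (2.1), and $\Delta\le1$,
$$\operatorname{gap}(f^t)\le\gamma/2+(h^t+q^t)/\Delta(\theta).$$
Apply Markov's inequality to $h^t+q^t$.

(b) Let $\theta=5\gamma/n$, and use two paths of $n$ edges. If $\Delta(\theta)=1$, give them constant edge latencies $0$ and $\theta$. Send everyone on the slow path on an $\eta$ fraction of the days, and on the fast path otherwise.

If $\Delta(\theta)<1$, choose $\ell\in\mathcal L$ and $x<y$ with $\ell(y)-\ell(x)=\theta$ and $5\eta\gamma(y-x)\le\varepsilon$. The first path has edge latency $\ell$. If $y\ge1/2$, it carries $y$ on an $\eta$ fraction of the days and $x$ on the others. If $y<1/2$, exchange the roles of $x$ and $y$. The second path has constant latency equal to the mean latency of the first.

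The regret is $n\eta(1-\eta)\theta(y-x)\le\varepsilon$. On the designated days, at least half the agents have incentive $n(1-\eta)\theta\ge5\gamma/2$. □

## 6 Specific algorithms: Parallel links

The examples above use scripted agents, so standard algorithms might converge faster. When all agents run Hedge [7] with *scale* $\sigma$ (learning rate $1/\sigma$) on parallel links, $f_e^t$ is proportional to $\exp(-\sum_{\tau<t}\ell_e^\tau/\sigma)$.

**Theorem 6.1.** *Suppose all agents run Hedge with scale $\sigma\ge s\ge1$ on $m$ parallel links with slopes at most $s$. For every $\gamma\in(0,1]$, the total number of days with gap above $\gamma$ is at most*
$$2+\frac{8\sigma}\gamma\ln\frac{3ms}\gamma .$$

*Proof.* Let $f^*$ be an equilibrium flow, which exists by [3], and let $\ell^*$ be its minimum latency. Define
$$\phi_e(x)=x\exp\big((\ell^*-\ell_e(x))/\sigma\big).$$
Then $f_e^{\tau+1}=e^{\nu_\tau/\sigma}\phi_e(f_e^\tau)$, where $\nu_\tau$ is a normalizer. Since $\sigma\ge s$, the map $\phi_e$ is non-decreasing. It fixes $f_e^*$, and $\phi_e(x)$ lies between $x$ and $f_e^*$.

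Let $M_\tau=\sum_e(f_e^\tau-f_e^*)_+=\sum_e(f_e^*-f_e^\tau)_+$. If $\nu_\tau\le0$, the first expression gives $M_{\tau+1}\le e^{\nu_\tau/\sigma}M_\tau$. If $\nu_\tau\ge0$, the second gives $M_{\tau+1}\le M_\tau$.

Fix a day $t$ with gap above $\gamma$. Every latency is within $sM_t$ of its equilibrium value, and the links unused by $f^*$ carry at most $M_t$ in total. So $\gamma<3sM_t$, and therefore
$$\sum_{\tau<t}(-\nu_\tau)_+\le\sigma\ln(3s/\gamma).\tag{6.1}$$

Let $\mu_\tau=\min_e\ell_e^\tau$. Normalization says that
$$\sum_ef_e^\tau e^{-(\ell_e^\tau-\mu_\tau)/\sigma}=e^{-(\nu_\tau+\ell^*-\mu_\tau)/\sigma}.$$
Using $e^{-u}\le1-u/2$ for $u\in[0,1]$ on the left and $e^{-u}\ge1-u$ on the right, we get $\operatorname{gap}(f^\tau)\le2(\nu_\tau+\ell^*-\mu_\tau)$. So a day with gap above $\gamma$ has $\nu_\tau>\gamma/4$ or $\mu_\tau<\ell^*-\gamma/4$. We show that, up to day $t$, each event occurs at most $1+Q$ times, where $Q=(4\sigma/\gamma)\ln(3ms/\gamma)$.

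For the first event, let $r_\tau=\min\{f_e^\tau/f_e^*:f_e^*>0\}\le1$. We have $r_1\ge1/m$ and $r_{\tau+1}\ge e^{\nu_\tau/\sigma}r_\tau$, so $\sum_{\tau<t}\nu_\tau\le\sigma\ln m$. With (6.1), this gives $\sum_{\tau<t}(\nu_\tau)_+\le\sigma\ln(3ms/\gamma)$. Hence at most $Q$ days before $t$ have $\nu_\tau>\gamma/4$.

For the second event, let $x_e$ be the least load with $\ell_e(x_e)\ge\ell^*-\gamma/4$. Let $z_\tau$ be the largest $z\le1$ with $f_e^\tau\ge zx_e$ for all $e$. The event implies $z_\tau<1$. If $x_e>0$, then $\ell_e(x_e)=\ell^*-\gamma/4$, so
$$\phi_e(f_e^\tau)\ge\phi_e(z_\tau x_e)\ge e^{\gamma/4\sigma}z_\tau x_e .$$
Thus $z_{\tau+1}\ge\min\{1,e^{(\nu_\tau+\gamma/4)/\sigma}z_\tau\}$, which implies
$$\sigma\ln(z_{\tau+1}/z_\tau)\ge\tfrac\gamma4\mathbf 1[z_{\tau+1}<1]-(-\nu_\tau)_+ .$$
Sum over $\tau<t$, and use $z_1\ge1/m$ and (6.1). This shows that at most $Q$ of the days $2,\dots,t$ have $z_\tau<1$. □

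With the usual tuning $\sigma=\Theta(\sqrt{T/\log m})$, all but a $\gamma$ fraction of the days have gap at most $\gamma$ once $T=\tilde O(s^2+\gamma^{-4})$. The dependence on $\gamma$ is $\gamma^{-6}$ in Theorem 5.1 and $\gamma^{-8}$ in [4].

The time-average flow enjoys no such improvement. We prove this for a family of algorithms.

**Definition 6.2.** Let $W$ be a symmetric random variable with finite variance, density at most $U$, and distribution function $F$. An agent with two paths follows the *perturbed-leader rule* with scale $\sigma$ if she picks a given path with probability $F(Z/\sigma)$, where $Z$ is the total past latency of the other path minus that of the given one. Fix $0<z_1<z_2$ with $F(z_1)=5/8$ and $F(z_2)=7/8$.

Hedge is the case of logistic $W$. The Kalai–Vempala algorithm adds independent, identically distributed noise of scale $\sigma$ to the edges. On two edge-disjoint paths of equal length it is also such a rule.

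**Theorem 6.3.** *If $U\le\sigma\le T/(4z_1)$, there are two parallel links with slopes at most $1$ on which the perturbed-leader rule gives $\operatorname{gap}(\hat f)\ge\frac1{16}\sqrt{z_1\sigma/T}$.*

*Proof.* Let $\gamma=\frac12\sqrt{z_1\sigma/T}\le\frac14$. Give the first link latency $\gamma$ and the second latency $(x-\frac78+\gamma)_+$. The load on the second is $x^t=F(Z^t/\sigma)$, where $Z^1=0$ and $Z^{t+1}-Z^t=\min\{\gamma,\frac78-x^t\}$.

Since $\sigma\ge U$, induction gives $x^t\le7/8$ for all $t$. Also $x^t\le5/8$ whenever $t-1\le z_1\sigma/\gamma=4\gamma T$. The average load is therefore at most $7/8-\gamma$, where the second link has latency zero. The average flow still sends at least $1/8$ over the first link, so its gap is at least $\gamma/8$. □

For the standard choice $\sigma=\Theta(\sqrt T)$, this gap is $\Omega(T^{-1/4})$. So under a slope bound alone, the time $\gamma^{-4}$ in [4] is optimal for the Kalai–Vempala algorithm itself.

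## 7 Specific algorithms: General networks

With $\sigma\approx\sqrt T$, Theorem 6.1 says that a typical day on parallel links has gap $\tilde O(T^{-1/2})$. In multicommodity networks, the bound $\tilde O(T^{-1/4})$ from Theorem 5.1 is tight.

**Theorem 7.1.** *Fix $W$. For every large $T$ there is an acyclic network with $O(\log T)$ edges, in which each type has two edge-disjoint paths of four edges, with the following property. For every $\sigma\in[\sqrt T/\ln T,\sqrt T\ln T]$, there are latencies of slope at most $1$ under which the perturbed-leader rule has gap $\Omega(T^{-1/4}/\log^5T)$ on at least $4/5$ of the days.*

The construction is a chain of types, each shifting its flow by half as much as the previous one. A slow drift at the start of the chain becomes a small change of load on an edge at its end. That edge is expensive early on and free later. One further type learns to avoid it, and does not return before day $T$.

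**The network.** Let $\Lambda=\ln T$. Let $K$ be the largest integer such that, with $a=1/(2K+3)$, the number $\delta=a2^{-K}$ is at least $\Lambda T^{-1/4}$. Then $K=\Theta(\Lambda)$ and $\delta=\Theta(\Lambda T^{-1/4})$. Set
$$s_0=\Lambda^{-5},\qquad b=30z_2\sigma/T,\qquad\theta=z_1/(60z_2),\qquad\kappa=\theta s_0\delta/32 .$$

For $1\le j\le K$ there are two consecutive edges $A_{j,1},A_{j,2}$ of latency $x$. There is also an edge $e_*$ of latency $\ell_*(x)=s_0(x-a+\delta/2)_+$. These $K+1$ shared pieces are vertex-disjoint. There are $2K+3$ types, each of mass $a$.

- Type $(j,i)$, for $0\le j\le K$ and $i\in\{1,2\}$, has a *lower* path through $A_{j,1}$ and $A_{j,2}$, or through no shared edge if $j=0$. It has an *upper* path through $A_{j+1,i}$, or through $e_*$ if $j=K$.
- The *probe* type has one path through $e_*$ and one through no shared edge.

Each type has its own source and sink. Private edges of constant latency complete its two paths to four edges each, and this creates no other source–sink paths. The private latencies total $3a$ on the lower paths of level $0$ and on the upper paths of level $K$. They total $3a/2$ on the other upper paths, with $b$ added at level $0$. They total $\kappa$ on the probe's second path, and zero elsewhere.

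By symmetry, the two types of level $j$ split in the same way. Let $a/2+u_j$ be the flow of each on its lower path, and let $w$ be the probe's flow on $e_*$. Put $r_j=2u_j-u_{j-1}$ and $v=w-2u_K$. Then $A_{j,i}$ has load $3a/2+r_j$, and $e_*$ has latency $\ell_*=s_0(v+\delta/2)_+$. The upper latency minus the lower latency at level $j$ is
$$b+r_1\ \ (j=0),\qquad r_{j+1}-2r_j\ \ (0<j<K),\qquad\ell_*-2r_K\ \ (j=K).\tag{7.1}$$

Let $Z_j^t$ be the sum of this difference over the days before $t$, so that $u_j=a(F(Z_j/\sigma)-\frac12)$. Let $N=(\sum_jr_j^2)^{1/2}$. Since $u_j=(u_{j-1}+r_j)/2$,
$$|u_j-2^{-j}u_0|\le N,\qquad\text{and so}\qquad|u_K|\le\delta/2+N.\tag{7.2}$$
Call a day *calm* if $N\le\delta/16$.

**Lemma 7.2.** *$\mathbb EN^2=o(\delta^2)$. In particular, all but $o(T)$ days are calm.*

*Proof.* We bound the regret by the usual smoothing argument [1]. Let $\Psi(z)$ be the expectation of $(z-\sigma W)_+$. Then $\Psi(z)\ge z_+$, and $\Psi'(z)=F(z/\sigma)$ is $(U/\sigma)$-Lipschitz. An agent's total expected regret is
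$$(Z^{T+1})_+-\sum_t\Psi'(Z^t)(Z^{t+1}-Z^t)\le\Psi(0)+8UT/\sigma .$$
The regret per day is therefore $O(\sigma/T+1/\sigma)=O(\Lambda/\sqrt T)=o(\delta^2)$.

Compare with the fixed flow $g$ in which all $u_j$ and $w$ are zero. By (7.1),
$$\langle\ell^t,f^t-g\rangle=2N^2-2bu_0+(\ell_*-\kappa)v-2\kappa u_K .$$
We have $2bu_0\le ab=o(\delta^2)$. The product $(\ell_*-\kappa)v$ can be negative only for $-\delta/2<v<0$, where it is at least $-s_0\delta^2/4$. By (7.2), $2\kappa u_K\le\kappa\delta+\kappa^2+N^2$. So the displayed quantity is at least $N^2-o(\delta^2)$. Its mean is at most the regret. □

Let $S^t=\sum_{\tau<t}\ell_*^\tau$, and let $t_0\le T$ be the last day with $S^t<2\kappa T$.

**Lemma 7.3.** *Uniformly for $t>t_0$, we have $w=o(\delta)$. Uniformly for all $t\le T$,*
$$\sum_{j=0}^K2^{-j}Z_j^t=b(t-1)+o(\sigma).\tag{7.3}$$

*Proof.* For $t>t_0$, Chebyshev's inequality gives
$$w=aF\big((\kappa(t-1)-S^t)/\sigma\big)\le F(-\kappa T/\sigma)=O\big((\sigma/\kappa T)^2\big)=o(\delta).$$
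On these days $\ell_*\le s_0(2\delta+2N)$ by (7.2). The days up to $t_0$ contribute at most $2\kappa T+1$ to $S^{T+1}$. By Lemma 7.2, it follows that $S^{T+1}=O(s_0\delta T)$.

When the differences (7.1) are summed with weights $2^{-j}$, all the $r_j$ cancel. So the left side of (7.3) equals $b(t-1)+2^{-K}S^t$. The last term is $O(s_0\delta^2T/a)=O(\sqrt T/\Lambda^2)=o(\sigma)$. □

*Proof of Theorem 7.1.* Consider a calm day $t\le\theta T$. The right side of (7.3) is below $z_1\sigma$. If $u_0>a/8$, then $Z_0>z_1\sigma$, and (7.2) makes every $u_j$, and hence every $Z_j$, positive. This contradicts (7.3).

So $u_0\le a/8$, which gives $u_K\le3\delta/16$ and $\ell_*\ge s_0\delta/8$. These days contribute at least $(4-o(1))\kappa T$ to $S$. Hence $t_0\le\theta T<T/10$.

Now consider a calm day $t>T/10$. The right side of (7.3) exceeds $2z_2\sigma$. If $u_0<3a/8$, then (7.2) gives $u_j<3a/8$, and hence $Z_j<z_2\sigma$, for every $j$. This again contradicts (7.3).

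So $u_0\ge3a/8$ and $u_K\ge5\delta/16$. Since $w=o(\delta)$, we get $v<-\delta/2$ and $\ell_*=0$. Yet probe agents of mass $a-o(\delta)$ pay $\kappa$. The gap is at least $a\kappa/2=\Omega(T^{-1/4}/\Lambda^5)$, and there are $(9/10-o(1))T$ such days. □

## 8 Conclusions

For agents who are assumed only to have low regret, we have found the worst-case rates of convergence for every class of continuous latency functions containing the constants. The daily rate is governed by how quickly latencies can change. The rate of the time-average flow is governed by how far they are from linear, and it is strictly faster for the polynomial and smooth functions used in traffic models.

For specific algorithms the topology matters: the daily flows of Hedge beat the general rate on parallel links, but not in multicommodity networks. We do not know which behavior holds in general single-commodity networks, or whether Theorem 6.1 extends to agents with different learning rates.
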